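\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\title{A Finite Population Stag Hunt in a Suitable Three-Dimensional Habitat Approximates Any Smooth Flow on a Closed Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite population spatial replicator, without crowding, for two-strategy games on bounded domains with no-flux boundaries. Its infinite population counterpart is a gradient flow. Fix any stag hunt with strictly ordered payoffs, any diffusion constant and any dimension $d\geq3$. We show that every smooth flow on a closed manifold occurs on a locally attracting invariant manifold, up to a $C^1$-small error and a change of time scale. Only the domain is chosen. For $d=2$ we construct a domain with a stable limit cycle, and periodic traveling waves in the channel with that cross-section. For every other two-strategy game with distinct payoff rows, generic solutions converge to a spatially constant Nash equilibrium on every domain.
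\end{abstract}

\section{Introduction}
The replicator dynamic is the standard model of selection in a well-mixed population \cite{HS98}. Vickers \cite{V89} made it spatial by letting the strategy proportions diffuse. Durrett and Levin \cite{DL94} instead let the population densities diffuse in a two-strategy game. Griffin, Mummah and deForest \cite{GMD21} extended the second model, without its crowding term, to arbitrary games. They call the two models the \emph{infinite} and \emph{finite population} spatial replicators. For the payoff matrix:
\begin{displaymath}
\mathbf{A}=\begin{bmatrix}R&S\\T&P\end{bmatrix},
\end{displaymath}
let $p$ be the proportion playing Strategy 1, let $q=1-p$ and $\mathbf{u}=\langle p,q\rangle$, and let $M$ be the total density. The finite population equations are:
\begin{equation}
\frac{\partial p}{\partial t}=g(p)+D\left(\Delta p+\frac{2}{M}\nabla M\cdot\nabla p\right),\qquad
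\frac{\partial M}{\partial t}=M\,\mathbf{u}^\top\mathbf{A}\mathbf{u}+D\Delta M,
\label{eqn:finite}
\end{equation}
where $g(p)=pq\left((R-T)p-(P-S)q\right)$. The infinite population equation is:
\begin{equation}
\frac{\partial p}{\partial t}=g(p)+D\Delta p.
\label{eqn:infinite}
\end{equation}

The two models are compared in \cite{GMD21} using rock-paper-scissors. There, a traveling wave of the infinite population model disappears in simulations of the finite population model. Later papers obtain traveling waves for two-strategy zero-sum games \cite{G23}, for higher order interactions \cite{GFW24} and for longer cycles of strategies \cite{VG26}. The periodic waves in this literature come from games whose aspatial dynamics already oscillate. The authors of \cite{GMD21} close by asking when the finite population model produces complex behavior.

Two-strategy games are a severe test of this question. Equation \eqref{eqn:infinite} is a gradient flow on every bounded domain with a no-flux boundary. It may have stable stationary patterns \cite{M79}, but it cannot oscillate. Any recurrent motion in \eqref{eqn:finite} must therefore be produced by the advection term.

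In this paper we determine which two-strategy games have complex attractors on some domain. The answer is the \emph{stag hunt}, meaning the ordering $R>T>P>S$, possibly after exchanging the two strategies. We show: (i) for any fixed stag hunt in dimension $d\geq3$, the domain can be chosen so that \eqref{eqn:finite} approximates any prescribed smooth flow on a closed manifold, and does so on a locally attracting set; (ii) every stag hunt has a stable limit cycle on a suitable planar domain and periodic traveling waves in a suitable channel; and (iii) for all other games with distinct rows, generic solutions converge to a spatially constant equilibrium. Appendix \ref{sec:A} compares (i) with realization theorems for other equations and credits the methods we borrow.

\section{Model}\label{sec:Model}
A \emph{domain} is a bounded connected open set $\Omega\subset\R^d$ with smooth boundary. All boundary conditions are Neumann. Let $\bZ=\langle U,V\rangle=M\mathbf{u}$ be the vector of densities, and set:
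\begin{displaymath}
\alpha=R-S,\qquad\beta=T-P,\qquad f_1(p)=S+\alpha p,\qquad f_2(p)=P+\beta p.
\end{displaymath}
Then \eqref{eqn:finite} is equivalent to:
\begin{equation}
\frac{\partial\bZ}{\partial t}=D\Delta\bZ+\Phi(\bZ),\qquad
\Phi(\bZ)=\langle Uf_1,Vf_2\rangle=\langle RU,PV\rangle+\frac{UV}{U+V}\langle-\alpha,\beta\rangle.
\label{eqn:Z}
\end{equation}
The per capita growth rates are bounded, so positive continuous data give global positive solutions. Since $\Phi$ is homogeneous of degree one, positive multiples of solutions are solutions. A \emph{state} is a positive element of $C(\bar\Omega)^2$ taken up to a positive constant factor. We compare states in the supremum norm after normalizing $\int M=1$.

In a stag hunt $\alpha>\beta>0$, and the mixed Nash equilibrium is:
\begin{displaymath}
p^*=\frac{P-S}{\alpha-\beta},\qquad q^*=\frac{R-T}{\alpha-\beta}.
\end{displaymath}

\begin{theorem}\label{thm:main}
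Let $R>T>P>S$, $D>0$ and $d\geq3$. Let $X$ be a smooth vector field on a smooth compact submanifold $\Sigma\subset\R^m$ without boundary, and let $\varepsilon>0$. There are a domain $\Omega\subset\R^d$, disjoint balls $B_1,\dots,B_m\subset\Omega$, constants $\tau,\sigma>0$ and a $C^1$ embedding $\iota$ of $\Sigma$ into the space of states with the following properties.
\begin{enumerate}
\item[(a)] The map $\iota$ sends trajectories of $\tau\tilde X$ to solutions, where $\tilde X$ is a $C^1$ vector field on $\Sigma$ with $\|\tilde X-X\|_{C^1}<\varepsilon$.
\item[(b)] Define the readout $\rho=\langle\rho_1,\dots,\rho_m\rangle$ by $\rho_i=\sigma^{-1}\left(\int_{B_i}U\big/\int_{B_i}M-p^*\right)$. The $C^1$ distance from $\rho\circ\iota$ to the inclusion $\Sigma\subset\R^m$ is less than $\varepsilon$.
\item[(c)] There are $C,c>0$ such that every solution starting at a sufficiently small distance $\delta$ from $\iota(\Sigma)$ stays within $C\delta e^{-ct}$ of some solution on $\iota(\Sigma)$.
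\end{enumerate}
\end{theorem}

Thus the shares of Strategy 1 in $m$ regions trace the prescribed dynamics. In particular, every smooth structurally stable flow on a closed manifold occurs on an attracting set, up to orbit equivalence. Anosov flows give examples of robust chaos.

\begin{theorem}\label{thm:wave}
Let $R>T>P>S$ and $D>0$. There is a domain $\Omega\subset\R^2$ on which \eqref{eqn:Z} has a locally exponentially attracting periodic orbit of states, along which $p$ varies in time. For every sufficiently large $L$, equation \eqref{eqn:Z} on the channel $\Omega\times\R$ has a positive solution $e^{\gamma t}\bZ(x,z-ct)$ with $c\neq0$, where $\bZ$ is $L$-periodic and $p$ is non-constant in the last variable. Equation \eqref{eqn:infinite} has no such periodic orbit or wave.
\end{theorem}

\begin{theorem}\label{thm:other}
Suppose $\mathbf{A}$ has distinct rows and satisfies neither $R>T>P>S$ nor $P>S>R>T$. For every $D>0$ and every domain in any dimension, there is an open dense set of states from which $p$ converges uniformly to a constant Nash equilibrium.
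\end{theorem}

\section{Derivation of Patch Limits}\label{sec:Patch}
We first reduce Theorem \ref{thm:main} to a statement about ordinary differential equations. Fix $\Sigma$, $X$ and $\varepsilon$, and let $\pi$ be the nearest point projection onto $\Sigma$.

\subsection{Invariant Manifolds}
Let $Y$ be a finite dimensional $C^1$ vector field, and let $\rho$ be a smooth map from its phase space to $\R^m$, again called the readout. We say $Y$ \emph{carries} $X$ if it has a compact, attracting, normally hyperbolic $C^1$ invariant manifold that $\pi\circ\rho$ maps diffeomorphically onto $\Sigma$, with an inverse $\iota$ satisfying (a) and the estimate in (b). We use three classical results. A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts.

\begin{description}
\item[(F1) Persistence \cite{F71,HPS77}.] A compact, attracting, normally hyperbolic invariant manifold attracts as in (c). It persists under $C^1$-small changes of the vector field, and it moves continuously in $C^1$.

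Since $\tau\tilde X=\left((\pi\circ\rho)'Y\right)\circ\iota$, carrying $X$ survives $C^1$-small changes of $Y$ and $C^2$-small changes of $\rho$ near the manifold.

\item[(F2) Slow manifolds \cite{F79}.] Consider a smooth system $\dot x=s^jF(x,y,s)$, $\dot y=G(x,y,s)$ with $j\geq1$. Suppose $G(x,y_0(x),0)=0$ and $\partial_yG$ is Hurwitz at these points. For $x$ in a compact set and small $s>0$, there is a locally invariant graph $y=y_s(x)$, with $y_s\to y_0$ in $C^2$, whose normal contraction rate is bounded below.

The rates along the graph are $O(s^j)$, so an attracting normally hyperbolic manifold inside it is also one for the full system. Hence if the reduced field $F(x,y_0(x),0)$ carries $X$ with readout $\rho(x)$, then for small $s$ the full system carries $X$ with any smooth readout $\rho(x)+O(s)$.

\item[(F3) Invariant graphs {\cite[\S6.1]{H81}, \cite{CL88}}.] Let $\mathcal{A}$ generate an analytic semigroup on a Banach space with $\|e^{t\mathcal{A}}\|\leq Ke^{-\lambda t}$. Let $F$, $G$ and their first two derivatives be bounded by $K$. If $\lambda$ is large in terms of $K$, the system $\dot x=F(x,y)$, $\dot y=\mathcal{A}y+G(x,y)$ with $x\in\R^n$ has an invariant $C^1$ graph $y=\varphi(x)$ that attracts as in (c). Moreover $\|\varphi\|_{C^1}\leq C(K)/\lambda$.
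\end{description}

\subsection{From Networks to Domains}
A \emph{network} is a system:
\begin{equation}
\dot\bZ_i=\Phi(\bZ_i)+\sum_{j=1}^NH_{ij}\bZ_j,\qquad i=1,\dots,N,
\label{eqn:network}
\end{equation}
where $H$ is symmetric, its off-diagonal entries are non-negative, and the graph of its positive off-diagonal entries is connected. The diagonal is arbitrary. States are again positive and taken up to a common factor. We write $p_i$ for the proportion in patch $i$.

\begin{proposition}\label{prop:domain}
Suppose a network carries $X$ with readout $\rho_i=\sigma^{-1}(p_i-p^*)$, $i\leq m$. If $d\geq3$, or if $d=2$ and the graph is planar, then (a)--(c) hold for some domain in $\R^d$.
\end{proposition}

\begin{proof}
Let $\mathbf{n}$ be the positive Perron eigenvector of $H$, with eigenvalue $\lambda_0$. Replacing $\bZ_i$ by $e^{-\lambda_0t}\bZ_i/n_i$ leaves each $p_i$ unchanged and turns \eqref{eqn:network} into:
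\begin{equation}
\dot\bZ_i=\Phi(\bZ_i)+\frac1{v_i}\sum_{j\neq i}k_{ij}(\bZ_j-\bZ_i),\qquad v_i=n_i^2,\quad k_{ij}=H_{ij}n_in_j.
\label{eqn:patch}
\end{equation}

\emph{The domain.} Draw the graph in $\R^d$ with straight edges and no crossings, using general position if $d\geq3$ and F\'ary's theorem if $d=2$. Center a ball $B_i$ of volume $v_i$ at vertex $i$. Dilate the drawing until the closed balls are disjoint and each edge meets only its own two balls. Let $\ell_{ij}$ be the gap between $B_i$ and $B_j$.

Around each edge add a circular cylinder with cross-sectional measure $\nu^{d-1}k_{ij}\ell_{ij}$, where $\nu$ is small. Fill the corner at each mouth with a rotationally symmetric collar of diameter $O(\nu)$ that narrows monotonically away from the ball. We do this so that the resulting domain $\Omega_\nu$ is smooth and is a union of balls of radius $c\nu$. In this proof $c$ and $C$ denote positive constants independent of $\nu$, and limits are taken as $\nu\to0$.

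Let $\cL=\nu^{1-d}\Delta$ on $\Omega_\nu$. Dilating $\Omega_\nu$ by $(D\nu^{d-1})^{1/2}$ turns $\cL$ into $D\Delta$, so it suffices to study $\partial_t\bZ=\cL\bZ+\Phi(\bZ)$.

\emph{The low modes.} For a function $\phi$, let $\bar\phi\in\R^N$ be the vector of its averages over the balls. We have:
\begin{equation}
\|\phi\|_2\leq C\|\nabla\phi\|_2\qquad\text{if }\bar\phi=0.
\label{eqn:poincare}
\end{equation}
On the balls this is Poincar\'e's inequality. Every other point lies on a segment in $\Omega_\nu$ that is parallel to the axis of its tube and runs a fixed distance into a ball. Integrating the one-dimensional inequality over these segments gives \eqref{eqn:poincare}.

For $z\in\R^N$, let $Ez$ be the continuous function that equals $z_i$ on $B_i$, is affine along each tube between the two hyperplanes tangent to its balls at the axis, and is locally constant elsewhere. Then $\nu^{1-d}\|\nabla Ez\|_2^2\leq C|z|^2$ and:
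\begin{equation}
\nu^{1-d}\int\nabla Ez\cdot\nabla\phi=\sum_{i<j}k_{ij}(z_i-z_j)(\bar\phi_i-\bar\phi_j)+o(1)\,|z|\,\nu^{(1-d)/2}\|\nabla\phi\|_2.
\label{eqn:weak}
\end{equation}
To see this, replace the part of a tube between the hyperplanes by the cylinder between the two spheres. These sets differ by volume $O(\nu^d)$, which gives an admissible error by Cauchy--Schwarz. Integrating along the axis gives the stated sum, with the averages of $\phi$ over the two mouths in place of $\bar\phi_i$ and $\bar\phi_j$. The trace embedding $H^1(B_i)\subset L^r(\partial B_i)$ holds for some $r>2$. By H\"older's inequality, a mouth average differs from $\bar\phi_i$ by at most $C\nu^{(1-d)/r}\|\nabla\phi\|_2$. This proves \eqref{eqn:weak}.

By the min-max principle, the functions $Ez$ show that the first $N$ eigenvalues of $-\cL$ are at most $C$. By \eqref{eqn:poincare}, the others are at least $c\nu^{1-d}$. Let $\cV$ be the span of the first $N$ eigenfunctions and $\Pi$ the orthogonal projection onto it. For $\phi\in\cV$, applying \eqref{eqn:poincare} to $\phi-E\bar\phi$ gives $\|\phi-E\bar\phi\|_2=o(1)\|\phi\|_2$. So the ball averages are coordinates on $\cV$, and the corresponding basis satisfies:
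\begin{equation}
\|\psi_i-1_{B_i}\|_2\to0,\qquad\sum_i\psi_i=1.
\label{eqn:basis}
\end{equation}
By \eqref{eqn:weak}, the matrix of $\cL|_\cV$ in this basis converges to the migration matrix in \eqref{eqn:patch}.

\emph{Uniform bounds.} The domains $\nu^{-1}\Omega_\nu$ satisfy a fixed interior cone condition. They therefore satisfy a fixed Sobolev inequality \cite[Ch.~4]{AF03}, and their time one heat operators are uniformly bounded from $L^2$ to $L^\infty$ \cite[\S2.4]{D89}. Scaling back gives $\|e^{\Delta}\|_{2\to\infty}\leq C\nu^{-d/2}$ on $\Omega_\nu$. Together with the spectral gap, this shows that for a large constant $C$:
\begin{equation}
\left\|e^{t_\nu\cL}(1-\Pi)\right\|_{2\to\infty}\to0,\qquad t_\nu=C\nu^{d-1}\log(1/\nu)\to0.
\label{eqn:smoothing}
\end{equation}
The heat semigroup preserves the bounds $0\leq\phi\leq1$. Hence $\tilde\psi_i=e^{t_\nu\cL}\Pi1_{B_i}\in\cV$ takes values in $[-o(1),1+o(1)]$. Also $\|\tilde\psi_i-\psi_i\|_2\to0$, so the matrix expressing the $\psi_i$ in terms of the $\tilde\psi_j$ tends to the identity. Thus:
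\begin{equation}
-o(1)\leq\psi_i\leq1+o(1)\quad\text{on }\Omega_\nu.
\label{eqn:positive}
\end{equation}
It follows that $\Pi$ is uniformly bounded on $C(\bar\Omega_\nu)$. On its kernel, contractivity and \eqref{eqn:smoothing} give $\|e^{t\cL}\|_{\infty\to\infty}\leq e^{1-t/t_\nu}$.

\emph{The reduction.} Write $\bZ=\sum_i\bZ_i\psi_i+\by$ with $\Pi\by=0$, and normalize states by $\sum_iv_i(U_i+V_i)=1$. Let $\mathcal{K}$ be a compact neighborhood, among positive normalized patch states, of the manifold on which \eqref{eqn:patch} carries $X$. Consider the region where $(\bZ_i)\in\mathcal{K}$ and $\|\by\|_\infty\leq c$. There, by \eqref{eqn:basis} and \eqref{eqn:positive}, $\bZ$ takes values in a fixed compact subset of the open quadrant. In particular, the two normalizations give equivalent smooth charts. The equations are:
\begin{displaymath}
\dot\bZ_i=\mathbf{F}_i-\gamma\bZ_i,\qquad\dot\by=\cL\by+(1-\Pi)\Phi(\bZ)-\gamma\by,
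\end{displaymath}
where $\sum_i\mathbf{F}_i\psi_i=\cL\Pi\bZ+\Pi\Phi(\bZ)$ and $\gamma=\sum_iv_i\,\mathbf{F}_i\cdot\langle1,1\rangle$.

Outside this region we cut off $\Phi$, the finite dimensional variable, and the factor $\by$ in $\gamma\by$. The last cutoff is applied pointwise and followed by $1-\Pi$. Then (F3) applies with $K$ independent of $\nu$ and $\lambda=1/t_\nu$. We obtain an attracting invariant graph that tends to $\by=0$ in $C^1$.

At $\by=0$, \eqref{eqn:basis} and \eqref{eqn:positive} show that $\Phi(\bZ)-\sum_i\Phi(\bZ_i)1_{B_i}\to0$ in $L^2$, uniformly on $\mathcal{K}$. The same holds for its first derivatives in the $\bZ_j$. So the vector field on the graph converges in $C^1(\mathcal{K})$ to the normalized form of \eqref{eqn:patch}. By (F1) it carries $X$ for small $\nu$, which gives (a). The average of $\bZ$ over $B_i$ is $\bZ_i+\bar\by_i$, which gives (b).

Finally, a solution starting near the manifold tracks a solution on the graph by (F3), and that solution tracks one on the manifold by (F1). All of them stay where the cutoffs are inactive. This gives (c).
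\end{proof}

\section{Stag Hunt with Finite Population}\label{sec:Stag}
Let $R>T>P>S$. We now construct a network that carries $X$. The main obstacle is that migration is symmetric and non-negative, while general dynamics need one-way influences of both signs.

The Jacobian of $\Phi$ depends only on $p$:
\begin{displaymath}
\bJ(p)=\begin{bmatrix}R-\alpha q^2&-\alpha p^2\\\beta q^2&P+\beta p^2\end{bmatrix}.
\end{displaymath}
Let $\bZ^*=\langle p^*,q^*\rangle$ and $f^*=f_1(p^*)=f_2(p^*)$, and define:
\begin{displaymath}
\mu=(\alpha-\beta)p^*q^*,\qquad\chi=\alpha q^*+\beta p^*,\qquad\bl=\langle q^*,-p^*\rangle,\qquad\br=\mu^{-1}\langle\alpha p^*,\beta q^*\rangle.
\end{displaymath}
Both $\mu$ and $\chi$ are positive. The Hessian of $UV/(U+V)$ at $\bZ^*$ is $-2\bl\bl^\top$. Identifying scalars with multiples of the identity matrix, we have:
\begin{equation}
\bJ(p^*)=f^*+\mu\br\bl^\top,\qquad\bl^\top\br=1,\qquad\bl^\top\bZ^*=0,\qquad\tfrac12\bl^\top\Phi''(\bZ^*)[\br,\br]=\chi.
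\label{eqn:fold}
\end{equation}

\subsection{Quadratic Systems}
\begin{lemma}\label{lem:quadratic}
For some $n\geq m$ and real constants $w_i$ and $W_{ij}$, the system:
\begin{equation}
\dot x_i=\chi x_i^2+w_i+\sum_{j=1}^nW_{ij}x_j,\qquad i=1,\dots,n,
\label{eqn:quadratic}
\end{equation}
carries $X$ with readout $\langle x_1,\dots,x_m\rangle$.
\end{lemma}

\begin{proof}
For large $\Lambda$, the field $X(\pi(x))-\Lambda(x-\pi(x))$ near $\Sigma$ carries $X$ with readout $x$. Extend it smoothly to a closed ball $B\subset\R^m$ whose interior contains $\Sigma$.

The functions $\sqrt{1+\mathbf{a}\cdot x}$ with $|\mathbf{a}\cdot x|\leq\frac12$ on $B$ span a dense subspace of $C^1(B)$. Indeed, their closed span contains their derivatives with respect to $\mathbf{a}$ at $\mathbf{a}=0$, and these are non-zero multiples of all the monomials. By (F1), $X$ is therefore carried by a field with components $\chi x_i^2+\sum_kb_{ik}\sqrt{1+\mathbf{a}_k\cdot x}$. This is the reduced field of:
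\begin{displaymath}
\dot x_i=\chi x_i^2-\sum_kb_{ik}y_k,\qquad s\dot y_k=\chi\left(y_k^2-1-\mathbf{a}_k\cdot x\right)
\end{displaymath}
on the attracting branch $y_k=-\sqrt{1+\mathbf{a}_k\cdot x}$. By (F2) this system carries $X$ for small $s>0$. The substitution $x_{m+k}=y_k/s$ puts it in the form \eqref{eqn:quadratic}.
\end{proof}

\subsection{One-Way Bridges}
For the moment we allow immigration from outside. A \emph{driven network} is a system:
\begin{equation}
\dot\bZ_j=\Phi(\bZ_j)-\delta_j\bZ_j+\sum_{k\neq j}c_{jk}\bZ_k+\bI_j,
\label{eqn:driven}
\end{equation}
with real loss rates $\delta_j$, couplings $c_{jk}=c_{kj}\geq0$ and constant input vectors $\bI_j$ with positive entries. A \emph{bridge} is a driven network on two patches $a$ and $b$, together with a positive equilibrium whose $4\times4$ Jacobian $\mathcal{J}$ is Hurwitz. Split $-\mathcal{J}^{-1}$ into $2\times2$ blocks $\mathcal{G}_{jk}$. The \emph{gains} of the bridge are $t_{jk}=\bl^\top\mathcal{G}_{jk}\br$ for $j,k\in\{a,b\}$.

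\begin{lemma}\label{lem:bridge}
Every non-zero pair $(w,w')$ with $ww'\leq0$ is a positive multiple of $(t_{ab},t_{ba})$ for some bridge.
\end{lemma}

\begin{proof}
For $\delta>P$ and $\delta'>R$, let $\bG_0=(\delta-\bJ(0))^{-1}$ and $\bG_1=(\delta'-\bJ(1))^{-1}$, where:
\begin{displaymath}
\bJ(0)=\begin{bmatrix}S&0\\\beta&P\end{bmatrix},\quad
\bJ(1)=\begin{bmatrix}R&-\alpha\\0&T\end{bmatrix},\quad
[\bJ(0),\bJ(1)]=\begin{bmatrix}\alpha\beta&\alpha(P-S)\\\beta(R-T)&-\alpha\beta\end{bmatrix}.
\end{displaymath}
Substituting $P-S=(\alpha-\beta)p^*$ and $R-T=(\alpha-\beta)q^*$ gives $\bl^\top[\bJ(0),\bJ(1)]\br=2\alpha\beta\chi/(\alpha-\beta)$. A $2\times2$ matrix satisfies $(\delta-\bJ)^{-1}=(\delta-\operatorname{tr}\bJ+\bJ)/\det(\delta-\bJ)$. Hence:
\begin{equation}
\bl^\top\bG_0\bG_1\br-\bl^\top\bG_1\bG_0\br=\frac{2\alpha\beta\chi}{(\alpha-\beta)(\delta-S)(\delta-P)(\delta'-R)(\delta'-T)}>0.
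\label{eqn:commutator}
\end{equation}

As $\delta\downarrow P$, the first entry of $\bG_0\br$ stays bounded and the second tends to $+\infty$, so $\bl^\top\bG_0\br\to-\infty$. As $\delta\to\infty$, we have $\delta\,\bl^\top\bG_0\br\to1$. Fix $P<\delta_-<\delta_+$ such that $\bl^\top\bG_0\br$ is negative at $\delta_-$ and positive at $\delta_+$. Since $\delta'\bG_1$ tends to the identity as $\delta'\to\infty$, we can fix $\delta'$ so large that the curve:
\begin{displaymath}
\delta\mapsto\left(\bl^\top\bG_0\bG_1\br,\ \bl^\top\bG_1\bG_0\br\right),\qquad\delta\in[\delta_-,\delta_+],
\end{displaymath}
starts in the open negative quadrant and ends in the open positive quadrant. By \eqref{eqn:commutator} it stays strictly below the diagonal.

Now take $\bZ_a=\langle\eta,1-\eta\rangle$ and $\bZ_b=\langle1-\eta,\eta\rangle$, with loss rates $\delta$ and $\delta'$ and coupling $\eta^2$. The inputs that make this an equilibrium are:
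\begin{align*}
\bI_a&=\left\langle(\delta-S)\eta+O(\eta^2),\ \delta-P+O(\eta)\right\rangle,\\
\bI_b&=\left\langle\delta'-R+O(\eta),\ (\delta'-T)\eta+O(\eta^2)\right\rangle.
\end{align*}
For small $\eta>0$ these are positive and $\mathcal{J}$ is Hurwitz, for all $\delta\in[\delta_-,\delta_+]$. Moreover $\eta^{-2}\mathcal{G}_{ab}\to\bG_0\bG_1$ and $\eta^{-2}\mathcal{G}_{ba}\to\bG_1\bG_0$ uniformly in $\delta$. So the curve $(t_{ab},t_{ba})$ also passes from the negative to the positive quadrant below the diagonal. It therefore meets every ray with $w\geq0\geq w'$. Exchanging $a$ and $b$ gives the remaining rays.
\end{proof}

\subsection{An Internal Source of Immigrants}
The inputs will come from two patches that are nearly pure and grow at a common rate.

\begin{lemma}\label{lem:source}
There are two-patch networks with a linearly stable stationary state $(\bZ_+^*,\bZ_-^*)$ in which the proportions are arbitrarily close to $1$ and $0$, respectively.
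\end{lemma}

\begin{proof}
For a constant $\theta$ and small $h>0$, consider:
\begin{displaymath}
\dot\bZ_+=\Phi(\bZ_+)-(R-h\theta)\bZ_++h\bZ_-,\qquad\dot\bZ_-=\Phi(\bZ_-)-P\bZ_-+h\bZ_+.
\end{displaymath}
Normalize by $U_+=1$, and write $\bZ_+=\langle1,hy_+\rangle$ and $\bZ_-=\langle hy_-,z\rangle$ with $z>0$. The growth rate removed by the normalization is $\gamma=h(\theta-\alpha y_+)+O(h^2)$. Thus:
\begin{gather*}
\dot y_+=z-(R-T)y_++O(h),\qquad\dot y_-=1-(P-S)y_-+O(h),\\
\dot z=h\left(\beta y_--\theta z+\alpha y_+z+O(h)\right).
\end{gather*}
The reduced field is:
\begin{displaymath}
\frac{\beta}{P-S}-\theta z+\frac{\alpha}{R-T}z^2.
\end{displaymath}
Since $\alpha,\beta>0$, it has two positive simple roots for large $\theta$, and the smaller is attracting. The corresponding values of $y_\pm$ are positive. By (F2), for small $h$ there is a linearly stable equilibrium nearby.
\end{proof}

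\subsection{Assembly of the Network}\label{sec:Assembly}
\begin{proposition}\label{prop:network}
If \eqref{eqn:quadratic} carries $X$ with readout $\langle x_1,\dots,x_m\rangle$, then some network carries $X$ with readout $\sigma^{-1}(p_i-p^*)$, $i\leq m$, for some $\sigma>0$.
\end{proposition}

\begin{proof}
We first build a driven network depending on a small parameter $s>0$. It has one \emph{main} patch for each variable $x_i$. By Lemma \ref{lem:bridge}, each pair $(W_{ij},W_{ji})=(W_{ij},0)+(0,W_{ji})$ with $i<j$ is a sum of at most two terms $\lambda^2(t_{ab},t_{ba})$ with $\lambda>0$. If $W_{ij}W_{ji}<0$ we use a single term. For each term, add a copy of the corresponding bridge. Couple its patch $a$ to $i$ and its patch $b$ to $j$, both with strength $s\lambda$.

Give main patch $i$ the loss rate $f^*+\mu-s^2e_i$. Here $e_i=W_{ii}-\sum_k\lambda^2t_{kk}$, where $k$ runs over the bridge patches adjacent to $i$, each with the $\lambda$ of its bridge. Let $(\bZ_j^0)$ be the configuration with the main patches at $\bZ^*$ and the bridges at their equilibria. Choose the inputs that make it an equilibrium of the coupled system, and then add $s^4w_i\br$ to the input of main patch $i$. The inputs $\bI_j(s)$ are polynomials in $s$. They are positive at $s=0$, where those of the main patches equal $\mu\bZ^*$.

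Next we supply these inputs internally. Fix a network from Lemma \ref{lem:source} such that every $\bI_j(0)$ lies in the interior of the cone spanned by $\bZ_+^*$ and $\bZ_-^*$, normalized by $U_+=1$. Let $\gamma^*$ be the growth rate at its stationary state. For small $s$:
\begin{displaymath}
\bI_j(s)=I_j^+\bZ_+^*+I_j^-\bZ_-^*,\qquad I_j^\pm>0.
\end{displaymath}
Adjoin the patches $\pm$, keeping their own coefficients. For driven patches $j\neq k$ set:
\begin{displaymath}
H_{jj}=\gamma^*-\delta_j,\qquad H_{jk}=c_{jk},\qquad H_{j\pm}=H_{\pm j}=s^3I_j^\pm.
\end{displaymath}
This is a network in the sense of \eqref{eqn:network}. Normalize by $U_+=1$ and write the population of driven patch $j$ as $s^3\bZ_j$. By homogeneity:
\begin{displaymath}
\dot\bZ_j=\Phi(\bZ_j)+(\gamma^*-\gamma-\delta_j)\bZ_j+\sum_{k\neq j}c_{jk}\bZ_k+I_j^+\bZ_++I_j^-\bZ_-,
\end{displaymath}
where $\gamma$ is the growth rate of the unnormalized $U_+$. The equations for $\bZ_\pm$ are perturbed by $O(s^6)$. Write the deviation of $(\bZ_+,\bZ_-)$ from $(\bZ_+^*,\bZ_-^*)$ as $s^5\bm\xi$. Then $\dot{\bm\xi}=\mathbf{B}\bm\xi+O(s)$ with $\mathbf{B}$ Hurwitz, and the $\bZ_j$ satisfy \eqref{eqn:driven} up to $O(s^5)$.

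In the main and bridge patches, respectively, substitute:
\begin{displaymath}
\bZ_i=\bZ^*+s^2x_i\br+s^3y_i\bZ^*,\qquad\bZ_k=\bZ_k^0+s^3\bm\zeta_k.
\end{displaymath}
By \eqref{eqn:fold}, the matrix $\bJ(p^*)-f^*-\mu$ annihilates $\br$ and multiplies $\bZ^*$ by $-\mu$. Taylor expansion now gives:
\begin{align*}
\dot x_i&=s^2\Big(\chi x_i^2+w_i+e_ix_i+\sum_k\lambda\,\bl^\top\bm\zeta_k+O(s)\Big),\\
\dot y_i&=-\mu y_i+O(s),\\
\begin{bmatrix}\dot{\bm\zeta}_a\\\dot{\bm\zeta}_b\end{bmatrix}&=\mathcal{J}\begin{bmatrix}\bm\zeta_a\\\bm\zeta_b\end{bmatrix}+\lambda\begin{bmatrix}x_i\br\\x_j\br\end{bmatrix}+O(s).
\end{align*}
The sum is over the bridge patches adjacent to $i$, and the last line holds for each bridge joining $i$ to $j$. All remainders are smooth in $s$ and in the rescaled variables.

The Jacobian in the fast variables $(\bm\xi,y,\bm\zeta)$ at $s=0$ is block diagonal and Hurwitz. At their equilibrium:
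\begin{displaymath}
\bl^\top\bm\zeta_a=\lambda(t_{aa}x_i+t_{ab}x_j),\qquad\bl^\top\bm\zeta_b=\lambda(t_{ba}x_i+t_{bb}x_j).
\end{displaymath}
By the choice of the bridges and the $e_i$, the reduced system is exactly \eqref{eqn:quadratic}. Finally, $p_i-p^*=\bl^\top\bZ_i/(U_i+V_i)=s^2(x_i+O(s))$. The claim follows from (F2) with $\sigma=s^2$.
\end{proof}

Lemma \ref{lem:quadratic}, Proposition \ref{prop:network} and Proposition \ref{prop:domain} together prove Theorem \ref{thm:main}.

\section{Example: Two Dimensional Stag Hunt}\label{sec:Example}
We now prove Theorem \ref{thm:wave}. Consider the following instance of \eqref{eqn:quadratic}, with time rescaled by $\chi$:
\begin{displaymath}
\dot x_1=x_1^2+(1+\vartheta)x_1-x_2,\qquad\dot x_2=x_2^2+2x_1-x_2.
\end{displaymath}
The linearization at the origin has trace $\vartheta$ and determinant $1-\vartheta$. At $\vartheta=0$, the variables $\xi=x_1$ and $\eta=x_2-x_1$ satisfy $\dot\xi=-\eta+\xi^2$ and $\dot\eta=\xi+2\xi\eta+\eta^2$. The cubic Hopf coefficient \cite[\S3.4]{GH83} is $-\frac14$. Hence for small $\vartheta>0$ there is a hyperbolic attracting limit cycle. Take it as $\Sigma$, with $X$ the restricted field, and take $\varepsilon$ so small that $\tilde X$ has no zeros and $\rho\circ\iota$ is non-constant.

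Since $W_{12}W_{21}<0$, Section \ref{sec:Assembly} uses one bridge. The graph is then a path on four vertices, together with two vertices adjacent to each other and to the whole path. This graph is planar, so Proposition \ref{prop:domain} gives a domain $\Omega\subset\R^2$ with the required periodic orbit.

\subsection{Traveling Wave Solutions}
The periodic orbit corresponds to a solution $e^{\gamma_0t}\bm\zeta_0(x,\omega_0t)$, where $\bm\zeta_0(x,\theta)$ is smooth, positive and $2\pi$-periodic in $\theta$. On $\Omega\times\R$ we seek solutions $e^{\gamma t}\bm\zeta(x,\omega t-kz)$ with $k=2\pi/L$. The profile must satisfy:
\begin{equation}
\bm\zeta-\mathcal{R}\left(\Phi(\bm\zeta)+(1-\gamma)\bm\zeta\right)=0,\qquad\mathcal{R}=\left(1+\omega\partial_\theta-Dk^2\partial_\theta^2-D\Delta\right)^{-1}.
\label{eqn:profile}
\end{equation}
We work in $H^1(S^1;\mathcal{H})$, where $\mathcal{H}\subset H^2(\Omega)^2$ is defined by the Neumann condition. This space embeds in the continuous functions, and $\Phi$ acts smoothly on it near $\bm\zeta_0$.

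Let $\lambda_j$ be the Neumann eigenvalues of $-\Delta$. The operator $\mathcal{R}$ is diagonal, with entries $(1+i\omega n+Dk^2n^2+D\lambda_j)^{-1}$. These entries and their $\omega$-derivatives tend to zero as $|n|+\lambda_j\to\infty$, uniformly for $(\omega,k)$ near $(\omega_0,0)$. So $\mathcal{R}$ and $\partial_\omega\mathcal{R}$ are compact and norm continuous in $(\omega,k)$.

At $k=0$, the derivative of \eqref{eqn:profile} with respect to $(\bm\zeta,\omega,\gamma)$ is Fredholm of index two. Its kernel consists of the triples $(\bm\zeta_1,\omega_1,\gamma_1)$ with:
\begin{equation}
\left(\omega_0\partial_\theta-D\Delta-\Phi'(\bm\zeta_0)+\gamma_0\right)\bm\zeta_1+\omega_1\partial_\theta\bm\zeta_0+\gamma_1\bm\zeta_0=0.
\label{eqn:kernel}
\end{equation}
The periodic parabolic operator in \eqref{eqn:kernel} annihilates $\bm\zeta_0$ by homogeneity and $\partial_\theta\bm\zeta_0$ by time invariance. These functions are independent because $p$ varies in time. By (c), the monodromy has spectral radius less than one on the quotient by their span. So the Floquet multiplier $1$ has multiplicity two and no Jordan block.

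Consequently \eqref{eqn:kernel} forces $\omega_1=\gamma_1=0$ and $\bm\zeta_1\in\operatorname{span}\{\bm\zeta_0,\partial_\theta\bm\zeta_0\}$. The kernel has dimension two, so the derivative is onto. The implicit function theorem solves \eqref{eqn:profile} for all small $k$, with $(\bm\zeta,\omega,\gamma)\to(\bm\zeta_0,\omega_0,\gamma_0)$. The profile is positive, its proportion $p$ varies with $\theta$, and it is smooth by elliptic regularity. Its speed is $c=\omega/k\neq0$.

In contrast, the functional $\int_\Omega\left(\frac D2|\nabla p|^2-\int_0^pg\right)$ strictly decreases along non-stationary solutions of \eqref{eqn:infinite}, which excludes periodic orbits. For a periodic wave $p(x,z-ct)$ of \eqref{eqn:infinite}, multiplying by $p_z$ and integrating over one period of the channel gives $c\int p_z^2=0$. This completes the proof of Theorem \ref{thm:wave}.

\section{Other Two-Strategy Games}\label{sec:Other}
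It remains to prove Theorem \ref{thm:other}. By the maximum principle applied to \eqref{eqn:finite}, $p$ stays between the solutions of $\dot p=g(p)$ that start at its minimum and its maximum. Unless $R>T$ and $P>S$, all interior solutions of this equation converge to the same Nash equilibrium, and the theorem follows.

Suppose then that $R>T$ and $P>S$, so that $\alpha>\beta$ and $p^*\in(0,1)$. Both stag hunt orderings are excluded, so $\alpha\geq0\geq\beta$. If $\min p>p^*$ at some time, then $p\to1$ uniformly. If $\max p<p^*$ at some time, then $p\to0$ uniformly. The initial states for which one of these events occurs form an open set. Call the other states \emph{exceptional}.

The per capita growth rates are bounded, and the time one Neumann heat kernel lies between two positive constants. Hence $\max U/\min U$ and $\max V/\min V$ are bounded for $t\geq1$. An exceptional solution has $\min p\leq p^*\leq\max p$ at all times, so its $p$ stays in a compact subset of $(0,1)$.

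Suppose $\langle U_0,V_0\rangle$ and $\langle\theta U_0,V_0\rangle$ are both exceptional, where $\theta>1$ is a constant. Denote the solutions by $\langle U,V\rangle$ and $\langle\hat U,\hat V\rangle$, and let $\phi=\log(\hat U/U)$ and $\psi=\log(V/\hat V)$. Then:
\begin{align*}
\phi_t&=D\Delta\phi+D\nabla\log(U\hat U)\cdot\nabla\phi+\alpha(\hat p-p),\\
\psi_t&=D\Delta\psi+D\nabla\log(V\hat V)\cdot\nabla\psi-\beta(\hat p-p),
\end{align*}
and $\phi+\psi=\log(\hat p/\hat q)-\log(p/q)$. While $\phi+\psi>0$, both source terms are non-negative, so $\min\phi$ and $\min\psi$ do not decrease. Thus $\phi+\psi\geq\log\theta$ for all time.

Both proportions stay in a compact subset of $(0,1)$, so $\hat p-p\geq c>0$ and $\phi+\psi$ is bounded. But the equations now give $\min\phi+\min\psi\geq(\alpha-\beta)ct$, a contradiction. Each curve $\theta\mapsto\langle\theta U_0,V_0\rangle$ therefore contains at most one exceptional state. The non-exceptional states are dense, which proves Theorem \ref{thm:other}.

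\section{Conclusion}
We compared the finite and infinite population spatial replicators for two strategies. The infinite population model is always a gradient flow. The finite population model generically converges for every game with distinct rows except the stag hunt. In the stag hunt, a suitable domain of dimension at least three produces an approximation of any smooth flow on a closed manifold. The advection term associated with the loss of a wave in \cite{GMD21} can also create one in a suitable channel.

Adding a large constant to the first column of a game with $R>T$ and $P>S$ makes it a stag hunt and leaves \eqref{eqn:infinite} unchanged. So strategically equivalent games can lie on opposite sides of this classification.

Our domains are far from convex, the prescribed motion is slow and of small amplitude, and the attraction is local. We have not proved that the waves of Theorem \ref{thm:wave} are stable. We also do not know whether Theorem \ref{thm:main} holds in the plane or with the crowding term of \cite{DL94}, or whether a stag hunt can have a spatially non-constant attractor on a convex domain.

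\appendix
\section{Relation to Other Realization Results}\label{sec:A}
Irregular behavior with two strategies has been observed in deterministic lattice games \cite{NM92} and in ecological public goods models \cite{WNH09}. The former use discrete update rules. The latter have density-dependent payoffs and can oscillate without space. Neither feature is present in \eqref{eqn:finite}.

The realization of vector fields in parabolic equations was developed by Pol\'a\v{c}ik \cite{P95}. Dancer and Pol\'a\v{c}ik \cite{DP99} treat spatially homogeneous scalar equations, choosing both the domain and a gradient-dependent nonlinearity. Vakulenko \cite{V00} realizes structurally stable dynamics in reaction-diffusion systems by adjusting their parameters, and Lemma \ref{lem:quadratic} adapts his neural network argument. In these results the equation depends on the target dynamics. In Theorem \ref{thm:main} the equation is given in advance, has constant coefficients and has a single diffusion constant.

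System \eqref{eqn:quadratic} is the canonical model for weakly coupled saddle-node bifurcations of Hoppensteadt and Izhikevich \cite{HI97}. Reduction to ordinary differential equations on domains with thin channels goes back to Hale and Vegas \cite{HV84} and to Morita and Jimbo \cite{MJ92}. Proposition \ref{prop:domain} is a version with the uniform bounds needed here. The proof of Theorem \ref{thm:other} uses the idea of generic convergence in monotone systems \cite{H88}.

The steps specific to the stag hunt are Lemmas \ref{lem:bridge} and \ref{lem:source}. When $\alpha,\beta>0$, the nonlinearity in \eqref{eqn:Z} has the form of ratio-dependent predation \cite{AG89}, with Strategy 2 as the predator. The two lemmas use this structure to obtain one-way couplings of either sign, and steady immigration, from symmetric diffusion alone.

\end{document}
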